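# A Sharp Resolution Limit for Controllability Allocation Scores of Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllability allocation scores (CASs) divide an actuation budget among $m$ inputs in order to control $r$ target outputs. For fixed targets, and under controllability and uniqueness conditions, Inoue and Sato proved that the CASs of a spatial discretization converge as its response error $\varepsilon$ tends to zero. We determine how fast $r$ may grow in such a result. Consider a coercive parabolic system with symmetric principal part and linearly independent actuators, and any orthonormal family of more than $(2m/\pi^2+o(1))\log^2(1/\varepsilon)$ targets. The average-energy CASs of its $\varepsilon$-accurate conforming Galerkin models are then dense in the simplex. Their volumetric CASs approximate every point of a scaled copy of the simplex, with scale tending to one as $r/\log^2(1/\varepsilon)\to\infty$. The constant is optimal. For the advection–diffusion room of Inoue and Sato, with positive diffusion and damping, the threshold is asymptotic to $\frac{8}{3\pi^2}\log^2(1/\varepsilon)$. Above it, accuracy $\varepsilon$ determines neither score for any orthonormal targets. Below it, accuracy $\varepsilon$ determines both scores for suitably chosen targets. The lower bound is a worst case over Galerkin spaces and does not concern a particular mesh.

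## 1. Introduction

A designer who allocates heaters in a room must decide how much of the temperature field to control. More target outputs describe the field better, but they ask more of the numerical model used to compute the allocation. We study how many targets a model of given accuracy can support.

Controllability scores were introduced by Sato and Terasaki (2024). Inoue and Sato (2026) studied the volumetric and average-energy allocation scores, V-CAS and AE-CAS, for infinite-dimensional systems with finitely many targets. They assume only that the discretized actuator-to-target responses converge in $L^2$. Under target controllability and restricted injectivity, their Theorem 4.9 bounds the score error by a multiple of the response error. The multiple depends on the targets. Related results give curvature bounds (Sato, 2026) and local Lipschitz dependence on the system matrix (Yamada and Sato, 2026), again in fixed dimension. The infinite-dimensional scores of Nakabe and Sato (2025) also retain a fixed number of Gramian eigenvalues.

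Gramians of parabolic systems with finitely many inputs have rapidly decaying eigenvalues (Opmeer, 2010). Grubišić and Kressner (2014) proved root-exponential upper bounds for self-adjoint and certain diagonalizable generators. Such decay makes the existing error estimate deteriorate as $r$ grows. It does not show that an actual discretization has the wrong optimizer, or locate the point where this first happens. We settle both questions.

1. For coercive parabolic systems with symmetric principal part and independent actuators in $\mathcal D((-A)^\nu)$, we prove that accuracy $\varepsilon$ supports at most
$$\Big(\frac{2m}{(2\nu+1)\pi^2}+o(1)\Big)\log^2\frac1\varepsilon$$
orthonormal targets, however they are chosen. Beyond this number we construct accurate Galerkin models with prescribed scores (Theorem 4.2).

2. We attain the bound in the room model with positive diffusion and damping, for the actuators of Inoue and Sato and for bumps of every other order (Theorem 5.2). The constant is therefore optimal for every $m\ge2$ and $\nu\ge0$. The proof also gives the exact decay exponent of the Gramian of this non-self-adjoint model.

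3. In the same room, the exact scores do not settle as targets are added. Every controllable orthonormal family can be enlarged so that its two scores approximate any prescribed pair (Theorem 5.4).

Several ingredients are classical. We use the rational approximation behind ADI and rational Krylov methods (Druskin et al., 2011; Opmeer et al., 2013), with nodes distributed as in Ganelius (1976); see also Tanaka et al. (2016). Mixing slow and fast vectors in a trial space is the usual mechanism of spectral pollution (Levitin and Shargorodsky, 2004). Spurious numerical modes are also a known obstacle in control (Zuazua, 2005).

Section 2 fixes the setting, and Section 3 describes the Galerkin models and two tools. Section 4 states the lower bound, Section 5 treats the room, and Section 6 concludes. The longer proofs are in the Appendix.

**Notation.** Unmarked norms are Euclidean or those of the real Hilbert space $\mathcal H$. The simplex in $\mathbb R^m$ is $\Delta_m$, its vertices are $\mathbf e_i$, and $\mathbf 1=\sum_i\mathbf e_i$. "Interior" means relative interior. The orthogonal projection onto $Z\subset\mathcal H$ is $\Pi_Z$. We write $e_\lambda(t)=\sqrt{2\lambda}\,e^{-\lambda t}$. The constant $K$ may change from line to line.

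## 2. Problem Formulation

### 2.1. Scores and their spread

Fix $m\ge2$ and $T>0$. For $p\in\Delta_m$, consider
$$\dot x=Ax+\sum_{i=1}^m\sqrt{p_i}\,b_iu_i,\qquad y=Cx=(\langle x,c_j\rangle)_{j=1}^r,\tag{1}$$
where $A$ generates a semigroup $S(t)$ on $\mathcal H$. The targets $c_1,\dots,c_r$ are always orthonormal, so $\|C\|=1$. Set
$$x_i(t)=S(t)b_i,\qquad q_i=Cx_i,\qquad G_i=\int_0^Tq_iq_i^\top dt,\qquad G(p)=\sum_ip_iG_i.$$

The system is *target controllable* if $G(\mathbf 1)\succ0$. A V-CAS $p^\star_{\rm V}$ and an AE-CAS $p^\star_{\rm A}$ then minimize, respectively,
$$f_{\rm V}(p)=-\log\det G(p),\qquad f_{\rm A}(p)=\operatorname{tr}G(p)^{-1}$$
over the $p\in\Delta_m$ with $G(p)\succ0$. *Restricted injectivity* means that the $G_i$ are affinely independent. Together with target controllability, it makes both scores unique (Inoue and Sato, 2026, Proposition 4.7).

A *semidiscrete system* is any finite-dimensional linear system with $m$ inputs and $r$ outputs. We mark its responses, Gramians, objectives and scores by $h$. Its *response error* is $\max_i\|q_{i,h}-q_i\|_{L^2(0,T)}$.

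For $s\in\{{\rm V},{\rm A}\}$, collect the scores of type $s$ of (1), if any, and of all target controllable semidiscrete systems with response error at most $\varepsilon$. The *spread* $D_s(C,\varepsilon)$ is the diameter of this set. It is at most $\sqrt2$. For a fixed target controllable family with restricted injectivity, the estimate of Inoue and Sato gives $D_s(C,\varepsilon)=O(\varepsilon)$.

### 2.2. Parabolic systems

**Assumption 2.1.** A Hilbert space $\mathcal V\subsetneq\mathcal H$ is dense in $\mathcal H$, with $\|u\|\le\|u\|_{\mathcal V}$. The operator $P=-A$ is associated, through $\langle Pu,w\rangle=\mathfrak a(u,w)$, with a bounded bilinear form on $\mathcal V$. For some $\alpha,M>0$,
$$\mathfrak a(u,u)\ge\alpha\|u\|_{\mathcal V}^2,\qquad |\mathfrak a(u,w)-\mathfrak a(w,u)|\le M\big(\|u\|_{\mathcal V}\|w\|+\|u\|\|w\|_{\mathcal V}\big).$$
The actuators $b_i$ are linearly independent and belong to $\mathcal D(P^\nu)$, where $\nu\ge0$.

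The second inequality is what we mean by a symmetric principal part. It allows advection. The choice $\nu=0$ imposes no smoothness.

## 3. Method

Assumption 2.1 holds throughout Sections 3 and 4.

### 3.1. Galerkin realization

For a finite-dimensional $Z\subset\mathcal V$, define $x_{i,Z}(t)\in Z$ by
$$\langle\dot x_{i,Z},u\rangle+\mathfrak a(x_{i,Z},u)=0\quad(u\in Z),\qquad x_{i,Z}(0)=\Pi_Zb_i.$$
The responses are $q_{i,h}=Cx_{i,Z}$. This is the conforming scheme with exact mass matrix and projected data in Remark 3.3 of Inoue and Sato (2026).

We call the model *$\varepsilon$-accurate* if, for all $i$ and $j$,
$$\|x_{i,Z}-x_i\|_{L^2(0,T;\mathcal H)}<\varepsilon,\tag{2}$$
$$\|\Pi_Zb_i-b_i\|<\varepsilon,\qquad\|\Pi_Zc_j-c_j\|<\varepsilon.\tag{3}$$
Such a model resolves the trajectories, the actuators and the targets. Its response error is less than $\varepsilon$.

### 3.2. Fast directions and localized minimizers

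**Lemma 3.1 (Fast directions).** Let $U\subset\mathcal V$ and $F\subset\mathcal H$ be finite-dimensional. There are $\psi\in\mathcal V$ with $\|\psi\|=1$ and $\mathfrak a(\psi,\psi)$ arbitrarily large, such that $\psi\perp U+F$ and $\mathfrak a(\psi,u)=\mathfrak a(u,\psi)=0$ for all $u\in U$.

*Proof.* The linear conditions define a closed subspace of finite codimension in $\mathcal V$. If the two norms were equivalent on it, it would be closed in $\mathcal H$. Then $\mathcal V$ would be closed in $\mathcal H$, contrary to Assumption 2.1. ∎

Let $\bar p$ be interior. Take $\eta$ so small that the closed ball of radius $\eta$ about $\bar p$ in the plane $\mathbf 1^\top p=1$ is interior. A convex function $f$, finite on the interior of $\Delta_m$, is *localized at $\bar p$* (with radius $\eta$) if $f(\bar p)$ is strictly less than the minimum of $f$ on the boundary of this ball.

**Lemma 3.2 (Localization).** If $f$ is localized at $\bar p$, all its minimizers lie within $\eta$ of $\bar p$. The property holds if $\bar p$ is the unique minimizer. It is preserved by positive scaling, by adding constants, and by passing to a convex function that is sufficiently close uniformly on the ball.

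*Proof.* The segment from $\bar p$ to a minimizer outside the ball would cross the boundary at a value at most $f(\bar p)$. The remaining claims follow from compactness of the boundary. ∎

## 4. Theoretical Analysis

### 4.1. Small models with accurate trajectories

Let $n_0(\varepsilon)$ be the least dimension of a space $Z\subset\mathcal V$ satisfying (2). Put
$$N(\varepsilon)=n_0(\varepsilon)+2m.$$
This number does not depend on the targets.

**Lemma 4.1 (Dimension bound).** As $\varepsilon\to0$,
$$N(\varepsilon)\le\Big(\frac{2m}{(2\nu+1)\pi^2}+o(1)\Big)\log^2\frac1\varepsilon.$$

*Proof.* See Appendix A.1.

### 4.2. Accurate models with prescribed scores

**Theorem 4.2 (Resolution limit).** Suppose that Assumption 2.1 holds. Let $\varepsilon\in(0,1)$, and take any orthonormal family of $r\ge N=N(\varepsilon)$ targets. There is $p^0\in\Delta_m$ with the following property.

For all $p^{\rm V},p^{\rm A}\in\Delta_m$ and $\eta>0$, some $\varepsilon$-accurate Galerkin model is target controllable, satisfies restricted injectivity, and has
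$$\Big\|p^\star_{{\rm V},h}-\frac Nr\,p^0-\Big(1-\frac Nr\Big)p^{\rm V}\Big\|\le\eta,\qquad\|p^\star_{{\rm A},h}-p^{\rm A}\|\le\eta.$$
In particular,
$$D_{\rm A}(C,\varepsilon)=\sqrt2,\qquad D_{\rm V}(C,\varepsilon)\ge\sqrt2\,(1-N/r).$$

*Proof.* See Appendix A.2.

The theorem limits every possible improvement of the constant in the error estimate.

**Corollary 4.3 (Growth of the error constant).** Suppose that a family of $r$ orthonormal targets has a unique score $p_s^\star$. Let $K_C$ be such that $\|p^\star_{s,h}-p^\star_s\|\le K_C\varepsilon$ for every $\varepsilon\le1/K_C$ and every target controllable $\varepsilon$-accurate Galerkin model. Then, uniformly over such families,
$$\log K_C\ge(1-o(1))\,\pi\sqrt{\frac{(2\nu+1)r}{2m}}\qquad(r\to\infty).$$

*Proof.* Fix $\delta\in(0,1)$, and define $\varepsilon$ by $\log(1/\varepsilon)=(1-\delta)\pi\sqrt{(2\nu+1)r/(2m)}$. For large $r$, Lemma 4.1 gives $N/r\le1-\delta$. By Theorem 4.2, two $\varepsilon$-accurate models have scores at distance at least $\delta$. Hence $K_C>1/\varepsilon$ or $2K_C\varepsilon\ge\delta$. Let $r\to\infty$ and then $\delta\to0$. ∎

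**Remark 4.4 (Scope).** These statements concern what accuracy alone guarantees. A particular scheme may exploit special structure of particular targets and do better. We do not claim that the finite-volume scheme of Inoue and Sato attains the worst case.

## 5. The Room Model

### 5.1. Model and targets that isolate one actuator

Let $\Omega=(0,3)\times(0,2)$, $\mathcal H=L^2(\Omega)$ and
$$A=\kappa\Delta-v\cdot\nabla-\gamma,\qquad\kappa,\gamma>0,$$
with Neumann boundary conditions. The field $v$ is smooth on $\overline\Omega$, divergence free and tangent to the walls. Fix $\mu>-1/2$ and disjoint closed disks in $\Omega$ with centers $\zeta_i$ and radius $\rho$. The actuator $b_i$ vanishes outside the $i$th disk. Inside it, $b_i$ is the multiple of
$$\big(1-\|\xi-\zeta_i\|^2/\rho^2\big)^\mu$$
that is positive and has unit norm. The example of Inoue and Sato (2026, Section 5.1) has $m=6$ and $\mu=3$.

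Assumption 2.1 holds with $\mathcal V=H^1(\Omega)$ and every $0\le\nu<(2\mu+1)/4$. Only the regularity of $b_i$ needs comment. Let $k=\lfloor\nu\rfloor$, and choose $\theta\in(\nu-k,1)$ with $2(k+\theta)<\mu+1/2$. Since $b_i\in H^t$ for all $t<\mu+1/2$, the function $P^kb_i$ is compactly supported and lies in $H^{2\theta}$. Multiplication by an interior cutoff maps $L^2(\mathbb R^2)$ to $\mathcal H$ and $H^2(\mathbb R^2)$ to $\mathcal D(P)$. Interpolation therefore gives
$$P^kb_i\in(\mathcal H,\mathcal D(P))_{\theta,2}\subset\mathcal D(P^{\nu-k});$$
see Lunardi (2018, Chapter 4) for the inclusion.

Put $\beta=(2\mu+3)/4$. For $c\in\mathcal H$, define
$$|c|_i=\|\langle x_i(\cdot),c\rangle\|_{L^2(0,T)}.$$

**Proposition 5.1 (Isolating targets).** In the room model there are $\delta_n\to0$ and, for all large $n$, mutually orthogonal $n$-dimensional subspaces $Y_{1,n},\dots,Y_{m,n}\subset\mathcal H$ such that every $c\in Y_{i,n}$ satisfies
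$$\|c\|\le e^{(1+\delta_n)\pi\sqrt{\beta n}}\,|c|_i,\qquad|c|_j\le\delta_n|c|_i\quad(j\ne i).$$

*Proof.* See Appendix A.3.

### 5.2. The exact threshold

**Theorem 5.2 (Threshold for the room).** In the room model, let
$$r_*(\varepsilon)=\frac{4m}{(2\mu+3)\pi^2}\log^2\frac1\varepsilon,\qquad 0<\varepsilon<1,$$
and fix $\delta\in(0,1)$.

1. For all small $\varepsilon$, every orthonormal family of $r\ge(1+\delta)r_*(\varepsilon)$ targets has $D_{\rm A}(C,\varepsilon)=\sqrt2$ and $D_{\rm V}(C,\varepsilon)\ge\delta/2$.

2. For all large $r$ there is an orthonormal family $C_r$ of $r$ targets, independent of $\delta$, that is target controllable, satisfies restricted injectivity, and has the following property. If $r\to\infty$ with $r\le(1-\delta)r_*(\varepsilon)$, then eventually every semidiscrete system with response error at most $\varepsilon$ is target controllable, and
$$D_{\rm V}(C_r,\varepsilon)\to0,\qquad D_{\rm A}(C_r,\varepsilon)\to0.$$

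*Proof.* See Appendix A.4.

For $m=6$ and $\mu=3$, the threshold is $\frac8{3\pi^2}\log^2(1/\varepsilon)$. Its leading term does not depend on $\kappa$, $\gamma$, $v$, $T$ or the positions of the disks. Letting $(2\mu+1)/4$ decrease to $\nu$ shows that Theorem 4.2 cannot hold in general with a leading constant smaller than that of Lemma 4.1.

**Corollary 5.3 (Gramian eigenvalues).** In the room model, define the full-state Gramian $W$ by $\langle Wc,c\rangle=\sum_i|c|_i^2$. Its $r$th largest eigenvalue satisfies
$$\log\lambda_r(W)\sim-\pi\sqrt{(2\mu+3)r/m}.$$

*Proof.* If $Z$ satisfies (2), then $\langle Wc,c\rangle\le m\varepsilon^2\|c\|^2$ on $Z^\perp$. The min–max principle and Lemma 4.1, with $\nu\uparrow(2\mu+1)/4$, give the upper bound. On $\bigoplus_iY_{i,n}$, Proposition 5.1 gives $\langle Wc,c\rangle\ge e^{-(2+o(1))\pi\sqrt{\beta n}}\|c\|^2$. Take $n=\lceil r/m\rceil$ for the lower bound. ∎

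### 5.3. Enlarging the target family

One might hope to avoid the threshold by stopping at a family beyond which the exact scores hardly change. No such family exists.

**Theorem 5.4 (No saturation).** In the room model, let $p^{\rm V},p^{\rm A}\in\Delta_m$ and $\eta>0$. Every finite target controllable orthonormal family is contained in another such family whose exact V-CASs and AE-CASs lie within $\eta$ of $p^{\rm V}$ and $p^{\rm A}$, respectively.

*Proof.* See Appendix A.5.

## 6. Conclusion

Under Assumption 2.1, a convergence theory for CASs based on response accuracy extends to at most order $\log^2(1/\varepsilon)$ orthonormal targets. We found the optimal leading constant for each order of actuator regularity and attained it in the advection–diffusion room. Smoother actuators give a smaller constant.

The threshold of a specific mesh-based scheme remains open, as does the case of pure transport, which Assumption 2.1 excludes.

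## Appendix. Proofs

For $0\le\varphi<\pi/2$, set
$$g_\varphi(t)=\frac12\log\frac{\cosh t+\cos\varphi}{\cosh t-\cos\varphi},\qquad\text{so that}\qquad\Big|\frac{e^{t\pm\mathrm i\varphi}-e^\sigma}{e^{t\pm\mathrm i\varphi}+e^\sigma}\Big|=e^{-g_\varphi(t-\sigma)}.$$
The function $g_\varphi$ is positive, even, decreasing in $|t|$ and exponentially small at infinity. It is bounded if $\varphi>0$. As $\varphi\downarrow0$, it increases to
$$g_0(t)=2\sum_{k\ge1\text{ odd}}\frac{e^{-k|t|}}k,\qquad\int_{\mathbb R}g_0=\frac{\pi^2}2.$$

### A.1. Proof of Lemma 4.1

In this proof $\beta=\nu+1/2$, and all spaces are complexified.

*Step 1: a contour.* By Assumption 2.1, the numerical range and spectrum of $P$ lie in a region
$$\operatorname{Re}z\ge\alpha,\qquad|\operatorname{Im}z|\le K\sqrt{\operatorname{Re}z}.$$
Fix $\varphi\in(0,\pi/2)$. Let $\Sigma$ be the boundary of
$$\{\operatorname{Re}z>\alpha/2,\ |\operatorname{Im}z|<\max(R,\tan\varphi\operatorname{Re}z)\},$$
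with $R\ge1$ large. It consists of a compact arc in the open right half-plane and two rays of argument $\pm\varphi$. Each $z\in\Sigma$ has distance at least $|z|/K$ from the region above. Hence $\|(z-P)^{-1}\|\le K/|z|$, and coercivity gives
$$\|(z-P)^{-1}f\|_{\mathcal V}\le K|z|^{-1/2}\|f\|\qquad(z\in\Sigma).\tag{4}$$

*Step 2: a rational function.* For $\ell\ge1$, put
$$\sigma(x)=\ell-\pi\sqrt{x/\beta},\qquad n=\lceil\beta(\ell+\sqrt\ell)^2/\pi^2\rceil,$$
$$\mathcal B(z)=\Big(\frac{z-1}{z+1}\Big)^{\lceil K_0\ell\rceil}\prod_{k=1}^n\frac{z-e^{\sigma(k)}}{z+e^{\sigma(k)}}.$$
Choose $K_0$, independent of $\ell$, so that the first factor has modulus at most $e^{-\beta\ell}$ on the compact arc. Let $\theta=2\pi^{-2}\int g_\varphi\in(0,1)$.

The function $x\mapsto g_\varphi(t-\sigma(x))$ has total variation at most $2g_\varphi(0)$. Comparing its sum with its integral gives, for $t\ge0$,
$$\sum_{k=1}^ng_\varphi(t-\sigma(k))\ge\frac{2\beta}{\pi^2}\int_{-\sqrt\ell}^{\ell}g_\varphi(t-\sigma)(\ell-\sigma)\,d\sigma-K\ge\theta\beta(\ell-t)-K.$$
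For the last inequality, extend the integral to $\mathbb R$ and use evenness. The part $\sigma>\ell$ is negative, and the part $\sigma<-\sqrt\ell$ is bounded uniformly in $\ell$ and $t$. Therefore
$$|\mathcal B(z)|\le Ke^{-\theta\beta\ell}|z|^{\theta\beta}\qquad(z\in\Sigma).\tag{5}$$

Let $f=\mathcal B(P)b_i$. Each factor of $\mathcal B(P)$ is a contraction, so $\|f\|\le\|b_i\|$. The Dunford integral gives
$$P^{-1}f=\frac1{2\pi\mathrm i}\int_\Sigma z^{-1-\nu}\mathcal B(z)(z-P)^{-1}P^\nu b_i\,dz.$$
By (4) and (5), the integrand has $\mathcal V$-norm at most $Ke^{-\theta\beta\ell}|z|^{-1-(1-\theta)\beta}$, which is integrable. Thus
$$|\langle f,u\rangle|=|\mathfrak a(P^{-1}f,u)|\le Ke^{-\theta\beta\ell}\|u\|_{\mathcal V}.\tag{6}$$

*Step 3: the trial space.* Let $Q$ be the denominator of $\mathcal B$. Let $Z$ be the real span of the vectors $P^kQ(P)^{-1}b_i$ with $0\le k<\deg Q$ and $1\le i\le m$. Then
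$$\dim Z\le(1+o(1))\,m\beta\ell^2/\pi^2.$$
For real $\omega$, we have $|\mathcal B(-\mathrm i\omega)|=1$, and
$$\frac{1-\mathcal B(z)/\mathcal B(-\mathrm i\omega)}{z+\mathrm i\omega}$$
is a strictly proper rational function with denominator $Q$. The Fourier transform $\hat x_i=(\mathrm i\omega+P)^{-1}b_i$ therefore differs from an element of the complexified $Z$ by a unimodular multiple of $(\mathrm i\omega+P)^{-1}f$.

Set $\mathfrak a_\omega=\mathfrak a+\mathrm i\omega\langle\cdot,\cdot\rangle$ and $\|u\|_\omega^2=\|u\|_{\mathcal V}^2+|\omega|\|u\|^2$. The form $\mathfrak a_\omega$ is bounded in this norm, uniformly in $\omega$. Moreover,
$$\alpha\|u\|_{\mathcal V}^2\le|\mathfrak a_\omega(u,u)|,\qquad|\omega|\|u\|^2\le|\mathfrak a_\omega(u,u)|+K\|u\|_{\mathcal V}^2.$$
Consequently,
$$(1+|\omega|)\|u\|^2\le\|u\|_\omega^2\le K|\mathfrak a_\omega(u,u)|.\tag{7}$$

The transform $\hat x_{i,Z}$ is the Galerkin solution of $\mathfrak a_\omega(\hat x,u)=\langle b_i,u\rangle$. Céa's lemma, (6) and (7) give
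$$\|\hat x_i-\hat x_{i,Z}\|_\omega\le K\|(\mathrm i\omega+P)^{-1}f\|_\omega\le K\min\{e^{-\theta\beta\ell},(1+|\omega|)^{-1/2}\}.$$
By (7) and Plancherel's theorem,
$$\|x_i-x_{i,Z}\|_{L^2(0,\infty;\mathcal H)}^2\le K\int_0^\infty\min\Big\{\frac{e^{-2\theta\beta\ell}}{1+\omega},\frac1{(1+\omega)^2}\Big\}d\omega\le K\ell e^{-2\theta\beta\ell}.$$
Hence (2) holds with $\ell=(1+o(1))\log(1/\varepsilon)/(\theta\beta)$. This proves
$$\limsup_{\varepsilon\to0}\frac{n_0(\varepsilon)}{\log^2(1/\varepsilon)}\le\frac m{\theta^2\beta\pi^2}.$$
Finally, $\theta\to1$ as $\varphi\to0$. ∎

### A.2. Proof of Theorem 4.2

We may assume that $p^{\rm A}$ is interior and that $\eta$ is small. Let $F$ be the span of all the $b_i$ and $c_j$, and write $B^*y=(\langle b_i,y\rangle)_{i=1}^m$.

*Step 1: a coarse space.* Take $Z_0$ of dimension $N-2m$ satisfying (2). We may assume $Z_0\cap F=\{0\}$. Indeed, add to a basis of $Z_0$ small multiples of vectors of $\mathcal V$ that are independent modulo $Z_0+F$. The strict inequality (2) persists.

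Let $Y=\mathcal V\cap Z_0^\perp$. Since $\mathcal V$ is dense, a vector orthogonal to $Y$ belongs to $Z_0$. No nonzero element of $F$ does so. Hence
$$B^*Y=\mathbb R^m,\qquad CY=\mathbb R^r.$$

Let $E\subset\mathbb R^r$ be the span of all the values $Cx_{i,Z_0}(t)$, $0\le t\le T$. Its dimension $n_E$ is at most $N-2m$. Let $G_i^E$ be the Gramians of these responses in an orthonormal basis of $E$. Their sum is positive definite.

For each $i$, the set $\{y\in Y:B^*y=\mathbf e_i\}$ spans a subspace of codimension $m-1$ in $Y$. Its image under $C$ thus spans a space of dimension at least $r-m+1>n_E+m$. We can therefore choose $y_1,\dots,y_m\in Y$ successively, with $B^*y_i=\mathbf e_i$ and with $Cy_1,\dots,Cy_m$ independent modulo $E$.

*Step 2: the limiting objectives.* Put
$$H_i=G_i^E\oplus\mathbf e_i\mathbf e_i^\top,\qquad H(p)=\sum_ip_iH_i.$$
These matrices have size $n_1=n_E+m<N$. The function $\log\det H(p)$ contains the term $\sum_i\log p_i$, so it has a unique maximizer $p^0$, which is interior. The Lagrange conditions give $\operatorname{tr}(H(p^0)^{-1}H_i)=n_1$ for every $i$. Note that $p^0$ does not depend on $p^{\rm V}$, $p^{\rm A}$ or $\eta$.

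Let $\bar p=\frac Nrp^0+(1-\frac Nr)p^{\rm V}$. Since $H(\bar p)\succeq\frac NrH(p^0)$, we have
$$\operatorname{tr}(H(\bar p)^{-1}H_i)\le n_1r/N<r.$$
Define $w\in\mathbb R^m$ and $r\times r$ matrices $\bar G_i$ by
$$w_i=\sqrt{r-\operatorname{tr}(H(\bar p)^{-1}H_i)},\qquad\bar G_i=H_i\oplus w_i^2I_{r-n_1}.$$
Then $\sum_i\bar p_iw_i^2=r-n_1$. Every partial derivative of $\log\det\bar G(p)$ at $\bar p$ therefore equals $r$. By strict convexity, $\bar p$ is the unique minimizer of $F_{\rm V}=-\log\det\bar G$. The $\bar G_i$ are linearly independent.

The vectors $y_1,\dots,y_m$ and the set $\{y\in Y:B^*y=w\}$ together span $Y$. With $n=r-n_E$, choose $y_{m+1},\dots,y_n$ in this set so that $Cy_1,\dots,Cy_n$ is a basis modulo $E$. Let $U$ be the invertible matrix whose columns are the chosen basis of $E$, followed by these vectors. Let $\varrho_k$ be the norm of row $n_E+k$ of $U^{-1}$. For $d_k>0$, set
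$$F_{\rm A}(p)=\sum_{i=1}^m\frac{\varrho_i^2}{d_i^2p_i}+\sum_{k=m+1}^n\frac{\varrho_k^2}{d_k^2\sum_ip_iw_i^2}.$$
Take $d_i=\varrho_i/p_i^{\rm A}$ for $i\le m$. The first sum then has the unique minimizer $p^{\rm A}$. Take the other $d_k$ so large that $F_{\rm A}$ is localized at $p^{\rm A}$.

*Step 3: realization by fast modes.* Use Lemma 3.1 to choose unit vectors $\psi_1,\dots,\psi_n\perp F$ successively. Each is orthogonal to $Z_0$, to all the $y_l$ and to its predecessors, both in $\mathcal H$ and in either argument of $\mathfrak a$. Put $\lambda_k=\mathfrak a(\psi_k,\psi_k)$. We can make $\lambda_1$ and all ratios $\lambda_{k+1}/\lambda_k$ as large as we wish.

For $\tau>0$, define
$$t_k=d_k\sqrt{2\lambda_k},\qquad z_k=\psi_k+\sqrt{\tau t_k}\,y_k,\qquad Z=Z_0\oplus\operatorname{span}\{z_k\}.$$
Write $x_{i,Z}=x^0+\sum_k\sqrt{\tau t_k}\,\xi_kz_k$ with $x^0\in Z_0$. Testing with $u\in Z_0$ and with $z_l/\sqrt{\tau t_l}$ gives
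$$\langle\dot x^0,u\rangle+\mathfrak a(x^0,u)=-\tau\sum_kt_k\xi_k\,\mathfrak a(y_k,u),\tag{8}$$
$$\dot\xi_l+\lambda_l\xi_l+\mathfrak a(x^0,y_l)=-\tau\sum_kt_k\big(\dot\xi_k\langle y_k,y_l\rangle+\xi_k\,\mathfrak a(y_k,y_l)\big).\tag{9}$$
The initial conditions are
$$x^0(0)=\Pi_{Z_0}b_i,\qquad\xi_l(0)=\langle b_i,y_l\rangle-\tau\sum_kt_k\xi_k(0)\langle y_k,y_l\rangle.$$
Since $C\psi_k=0$, the response is $q_{i,h}=Cx^0+\tau\sum_kt_k\xi_kCy_k$.

For fixed $\psi_k$, this finite-dimensional problem depends smoothly on $\tau$ near zero. In particular, $x_{i,Z}\to x_{i,Z_0}$ uniformly on $[0,T]$, so (2) holds for small $\tau$. At $\tau=0$, equation (9) gives
$$t_k\xi_k=d_k\langle b_i,y_k\rangle e_{\lambda_k}+O(\lambda_k^{-1/2}).$$
Here and below, the $O$-terms are uniform on $[0,T]$, with constants independent of the $\psi_l$. The displayed function has $L^1$ norm $O(\lambda_k^{-1/2})$. By (8), the derivative of $x^0$ in $\tau$ at zero is therefore $O(\lambda_1^{-1/2})$. Thus
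$$\lim_{\tau\to0}\frac{q_{i,h}-Cx_{i,Z_0}}\tau=\sum_kd_k\langle b_i,y_k\rangle e_{\lambda_k}Cy_k+O(\lambda_1^{-1/2}).\tag{10}$$

Let $\Lambda=\operatorname{diag}(I_{n_E},\tau d_1,\dots,\tau d_n)$, and let $\tilde G_i$ be the Gramian of $(U\Lambda)^{-1}q_{i,h}$. As $\tau\to0$, the first $n_E$ components of this function converge to the coordinates of $Cx_{i,Z_0}$. By (10), the others converge to $\langle b_i,y_k\rangle e_{\lambda_k}+O(\lambda_1^{-1/2})$.

Now let $\lambda_1$ and the ratios $\lambda_{k+1}/\lambda_k$ tend to infinity. The $e_{\lambda_k}$ become orthonormal in $L^2(0,T)$ and tend weakly to zero. Hence $\tilde G_i\to\bar G_i$ in this iterated limit. Moreover,
$$f_{{\rm V},h}=-\log\det\tilde G+\text{const},$$
$$\tau^2f_{{\rm A},h}=\operatorname{tr}\big(\tilde G^{-1}(\tau\Lambda^{-1})U^{-1}U^{-\top}(\tau\Lambda^{-1})\big),$$
and $\tau\Lambda^{-1}\to\operatorname{diag}(0,d_1^{-1},\dots,d_n^{-1})$. The normalized objectives therefore tend to $F_{\rm V}$ and $F_{\rm A}$, locally uniformly in the interior.

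Choose the $\psi_k$ first and then $\tau$. By Lemma 3.2, we obtain a target controllable model satisfying (2), with linearly independent Gramians and with objectives localized at $\bar p$ and $p^{\rm A}$.

*Step 4: resolving the data.* It remains to obtain (3). Choose $u_1,\dots,u_L\in\mathcal V$, independent modulo $Z$, so that $Z+\operatorname{span}\{u_k\}$ satisfies (3). By Lemma 3.1, choose unit vectors $\psi_k'$ orthogonal, in the same three senses, to this space and to one another. Let $\lambda_k'=\mathfrak a(\psi_k',\psi_k')\to\infty$, and set
$$Z'=Z+\operatorname{span}\{u_k+(\lambda_k')^{-1/4}\psi_k'\}.$$
Then $Z'$ eventually satisfies (3).

For fixed $\omega$, write
$$\hat x_{i,Z'}=z+\sum_ka_k\big(u_k+(\lambda_k')^{-1/4}\psi_k'\big),$$
with $z$ in the complexified $Z$. By (7), $\operatorname{Re}\mathfrak a(\hat x_{i,Z'},\hat x_{i,Z'})$ is bounded. It is at least $\sum_k|a_k|^2(\lambda_k')^{1/2}$, so $a_k\to0$. Testing the Galerkin equation with $Z$ now shows that $z\to\hat x_{i,Z}$.

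Inequality (7) also gives $\|\hat x_{i,Z'}\|\le K/(1+|\omega|)$. Dominated convergence yields $x_{i,Z'}\to x_{i,Z}$ in $L^2(0,T;\mathcal H)$. All the properties obtained in Step 3 are open under this convergence, so they eventually hold for $Z'$.

Taking two different vertices for each prescribed allocation gives the bounds on the spreads. ∎

### A.3. Proof of Proposition 5.1

*Step 1: targets with exponential responses.* Fix $\delta\in(0,1)$ and $J>0$. Surround the boundary circles of the actuators by disjoint thin annuli in $\Omega$, each missing the other disks. We claim that, for all large $\lambda$, there is a real function $c_{i,\lambda}$ supported in the $i$th annulus with
$$\|c_{i,\lambda}\|\le\lambda^{\beta+\delta},\qquad\big\|\langle x_j(\cdot),c_{i,\lambda}\rangle-\mathbf 1_{i=j}\,e_\lambda\big\|_{L^2(0,T)}\le\lambda^{-J}\quad\text{for all }j.\tag{11}$$

We use the standard WKB construction. Write $\lambda=\kappa\omega^2$ and $d(\xi)=\rho-\|\xi-\zeta_i\|$. On test functions, $A^*=\kappa\Delta+v\cdot\nabla-\gamma$. Since $\|\nabla d\|=1$,
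$$(A^*+\lambda)(e^{\mathrm i\omega d}a)=e^{\mathrm i\omega d}(\mathrm i\omega\mathcal Ta+A^*a),$$
where
$$\mathcal T=2\kappa\nabla d\cdot\nabla+\kappa\Delta d+v\cdot\nabla d.$$
Solve the linear ordinary differential equations $\mathcal Ta_0=0$ and $\mathrm i\mathcal Ta_{k+1}=-A^*a_k$ along the radii of the annulus. On the circle $d=0$, prescribe $a_0=1$ and $a_k=0$ for $k\ge1$. For an integer $L>2J+\mu+2$, the amplitude $a=\sum_{k=0}^L\omega^{-k}a_k$ satisfies
$$\mathrm i\omega\mathcal Ta+A^*a=\omega^{-L}A^*a_L.$$

Let $w=\omega^{\delta-1}$. Choose a smooth $\chi$ supported in $[-2,2]$ and equal to one on $[-1,1]$. Put $\psi=\chi(d/w)e^{\mathrm i\omega d}a$. Then $\|\psi\|\le Kw^{1/2}$, and
$$(A^*+\lambda)\psi=e^{\mathrm i\omega d}\tilde a+O(\omega^{-L}).$$
Here $\tilde a$ is supported in $S_w=\{w\le|d|\le2w\}$, and its derivatives of order $k$ are $O(\omega^2w^{-k})$.

We next show that
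$$\|x_j\|_{L^2(0,T;H^k(S_w))}\le K_kw^{-k}.\tag{12}$$
On $\{w/2<|d|<3w\}$, the datum $b_j$ is smooth and has $H^k$ norm $O(w^{-k})$, because $\mu>-1/2$. By local parabolic regularity, $x_j$ is smooth there up to $t=0$. Let $\zeta$ be a cutoff supported in this set, with $\nabla\zeta=O(1/w)$. Differentiate the equation $k$ times and test with $\zeta^2$ times the same derivative of $x_j$. This gives
$$\int_0^T\|\zeta\nabla^{k+1}x_j\|^2dt\le K\|b_j\|^2_{H^k(\operatorname{supp}\zeta)}+Kw^{-2}\int_0^T\|x_j\|^2_{H^k(\operatorname{supp}\zeta)}dt.$$
Induction with nested cutoffs, starting from $\|x_j(t)\|\le1$, proves (12).

By (12), $k$ radial integrations by parts show that $\int_\Omega x_je^{\mathrm i\omega d}\tilde a\,d\xi$ has $L^2(0,T)$ norm $O(\omega^2(\omega w)^{-k})=O(\omega^{2-k\delta})$. Take $k$ large. The function $y_j(t)=\int_\Omega x_j(t)\psi\,d\xi$ then satisfies $\dot y_j+\lambda y_j=O(\omega^{-L})$ in $L^2(0,T)$. Hence
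$$\|y_j-y_j(0)e^{-\lambda t}\|_{L^2(0,T)}\le K\omega^{-L}.\tag{13}$$

For $j\ne i$, we have $y_j(0)=0$. For $j=i$, polar coordinates and the substitution $d=wt$ give
$$y_i(0)=w^{\mu+1}\int_0^\infty t^\mu F_\omega(t)e^{\mathrm i\omega wt}dt.$$
The functions $F_\omega$ are supported in $[0,2]$, each of their derivatives is bounded uniformly in $\omega$, and $F_\omega(0)$ is a positive constant. For such amplitudes, the classical endpoint expansion (Erdélyi, 1956, Section 2.8) reads
$$\int_0^\infty t^\mu F(t)e^{\mathrm iXt}dt=\big(\Gamma(\mu+1)e^{\mathrm i\pi(\mu+1)/2}F(0)+o(1)\big)X^{-\mu-1}\qquad(X\to\infty),$$
uniformly in $F$. Since $\omega w\to\infty$, we obtain $|y_i(0)|\ge\omega^{-\mu-1}/K$.

Define $c_{i,\lambda}=\sqrt{2\lambda}\operatorname{Re}(\psi/y_i(0))$. Its norm is at most $K\omega^{\mu+2}w^{1/2}\le K\lambda^{\beta+\delta/4}$. By (13), its responses differ from $\mathbf 1_{i=j}e_\lambda$ by $O(\omega^{\mu+2-L})$. This proves (11).

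*Step 2: choosing the decay rates.* Put
$$\beta'=\beta+\delta,\qquad\ell=(1+\delta)\pi\sqrt{n/\beta'},\qquad\sigma(x)=\ell-\pi\sqrt{x/\beta'}.$$
For $1\le k\le n$, let $\lambda_k=e^{\sigma(k)}$. Then $\lambda_k\ge e^{\delta\ell/(1+\delta)}$.

By Cauchy's determinant formula, the distance in $L^2(0,\infty)$ from $e_{\lambda_k}$ to the span of the other $e_{\lambda_l}$ is
$$\prod_{l\ne k}\frac{|\lambda_k-\lambda_l|}{\lambda_k+\lambda_l}=\exp\Big(-\sum_{l\ne k}g_0(\sigma(k)-\sigma(l))\Big).$$
Each summand is at most the integral of $g_0(\sigma(k)-\sigma(x))$ over the unit interval adjacent to $l$ on the side of $k$. The sum is therefore at most
$$\frac{2\beta'}{\pi^2}\int_{\mathbb R}g_0(\sigma(k)-\sigma)(\ell-\sigma)_+\,d\sigma\le\beta'(\ell-\sigma(k))+K.$$
Consequently, every $f=\sum_ku_ke_{\lambda_k}$ satisfies
$$\sum_k|u_k|\lambda_k^{\beta'}\le Kne^{\beta'\ell}\|f\|_{L^2(0,\infty)}.\tag{14}$$

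Let $Y_{i,n}=\operatorname{span}_k\{c_{i,\lambda_k}\}$. Different $i$ give disjoint supports and hence orthogonal spaces. For $c=\sum_ku_kc_{i,\lambda_k}$, (11) and (14) give
$$\|c\|\le Kne^{\beta'\ell}\|f\|_{L^2(0,\infty)}$$
and
$$\Big||c|_j-\mathbf 1_{i=j}\|f\|_{L^2(0,\infty)}\Big|\le\sum_k|u_k|\big(\lambda_k^{-J}+e^{-\lambda_kT}\big)\le Kne^{\beta'\ell-J\delta\ell/(1+\delta)}\|f\|_{L^2(0,\infty)}.$$
Choose $J$ with $J\delta/(1+\delta)>\beta'$. The last prefactor then tends to zero. Thus, for large $n$, we have $\dim Y_{i,n}=n$, the ratios $|c|_j/|c|_i$ with $j\ne i$ are uniformly $o(1)$, and
$$\|c\|\le Kne^{(1+\delta)\pi\sqrt{(\beta+\delta)n}}|c|_i.$$
Letting $\delta$ decrease to zero sufficiently slowly with $n$ completes the proof. ∎

### A.4. Proof of Theorem 5.2

Lemma 4.1 applies with every $\nu<(2\mu+1)/4$. Hence $N(\varepsilon)\le(1+o(1))r_*(\varepsilon)$, and part 1 follows from Theorem 4.2.

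For part 2, let $n=\lceil r/m\rceil$. Choose subspaces $Y_i\subset Y_{i,n}$ of dimensions $r_i\in\{n-1,n\}$, with $\sum_ir_i=r$. Let $C_r$ consist of orthonormal bases of these spaces, and identify $\mathbb R^r$ with $\bigoplus_iY_i$. For $c=\sum_ic^{(i)}$, define reference Gramians by
$$c^\top G_i^0c=|c^{(i)}|_i^2,\qquad|c|_0^2=c^\top G^0(\mathbf 1)c.$$

Consider any responses $q_{j,h}$ with error at most $\varepsilon$, including the exact ones. Proposition 5.1 gives
$$\Big|\|c^\top q_{j,h}\|_{L^2}-|c^{(j)}|_j\Big|\le\Big(\varepsilon e^{(1+\delta_n)\pi\sqrt{\beta n}}+\sqrt m\,\delta_n\Big)|c|_0.$$
The condition $r\le(1-\delta)r_*(\varepsilon)$ says that $\log(1/\varepsilon)\ge(1-\delta)^{-1/2}\pi\sqrt{\beta r/m}$. The prefactor therefore tends to zero. Hence, for some $\eta\to0$ independent of the responses,
$$-\eta\,G^0(\mathbf 1)\preceq G_{j,h}-G_j^0\preceq\eta\,G^0(\mathbf 1).\tag{15}$$

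Assume $m\eta<1$. Summing (15) proves target controllability. If $\sum_jv_jG_{j,h}=0$, evaluate this relation on $Y_i$ for an index maximizing $|v_i|$. We obtain $|v_i|\le m\eta|v_i|$, so $v=0$. Restricted injectivity follows.

For $p\in\Delta_m$, (15) also gives
$$G^0(p-\eta\mathbf 1)\preceq G_h(p)\preceq G^0(p+\eta\mathbf 1).\tag{16}$$
The scores maximize $\Psi_{\rm V}(G)=(\det G)^{1/r}$ and $\Psi_{\rm A}(G)=1/\operatorname{tr}G^{-1}$. Both functions are monotone and homogeneous of degree one.

Let $p^0$ be the score of the reference Gramians for the criterion under consideration. For V, $p_i^0=r_i/r$. For A, $p_i^0$ is proportional to $\big(\operatorname{tr}(G_i^0|_{Y_i})^{-1}\big)^{1/2}$. Put
$$\hat p=\frac{p^\star_{s,h}+\eta\mathbf 1}{1+m\eta}.$$
Compare $p^\star_{s,h}$ with the allocation $(1-m\eta)p^0+\eta\mathbf 1$. By (16),
$$\frac{\Psi_s(G^0(p^0))}{\Psi_s(G^0(\hat p))}\le\frac{1+m\eta}{1-m\eta}.$$
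The left side equals $\exp\sum_ip_i^0\log(p_i^0/\hat p_i)$ for V and $\sum_i(p_i^0)^2/\hat p_i$ for A. By the Pinsker and Cauchy–Schwarz inequalities, respectively, both are at least $1+\frac12\|p^0-\hat p\|_1^2$. Every score in the definition of the spread is thus within $O(\sqrt\eta)$ of $p^0$. ∎

### A.5. Proof of Theorem 5.4

We may assume that $p^{\rm A}$ is interior. Let the given family have $r$ targets and Gramians $G_i$. For positive integers $n_i$ with sum $n$, consider
$$F_{\rm V}(p)=-\log\det G(p)-\sum_in_i\log p_i.$$
Its unique minimizer $\bar p$ is interior and satisfies
$$\operatorname{tr}(G(\bar p)^{-1}G_i)+n_i/\bar p_i=r+n.$$
Thus $\bar p_i\ge n_i/(r+n)$. Choose $n$ large and $n_i/n$ close to $p_i^{\rm V}$, so that $\|\bar p-p^{\rm V}\|<\eta/2$. All localization radii below are at most $\eta/2$.

Assign types $i(1),\dots,i(n)$, using type $i$ exactly $n_i$ times and taking $i(k)=k$ for $k\le m$. For large $n'$, choose $y_k\in Y_{i(k),n'}$ successively, with $|y_k|_{i(k)}=1$. Require $y_k$ to be orthogonal to the given targets and to its predecessors in each of the $m$ semi-inner products associated with the $|\cdot|_j$. This imposes at most $m(r+n)<n'$ linear conditions, so it is possible.

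In the enlarged basis, the Gramians are $G_j\oplus\operatorname{diag}_k(|y_k|_j^2)$. By Proposition 5.1, $|y_k|_j^2\to\mathbf 1_{j=i(k)}$ as $n'\to\infty$. Fix $n'$ so large that the volumetric objective is localized at $\bar p$ and
$$F_{\rm A}(p)=\sum_{i=1}^m\frac{(p_i^{\rm A})^2}{\sum_jp_j|y_i|_j^2}$$
is localized at $p^{\rm A}$.

By Bessel's inequality, $|u|_j\to0$ along every orthonormal sequence. For $R>0$ we can therefore choose orthonormal vectors $u_1,\dots,u_m$, orthogonal in $\mathcal H$ to the enlarged basis, with $|u_i|_j\le R^{-2}$. Replace $y_i$ by $y_i+Rp_i^{\rm A}u_i$ for $i\le m$.

As $R\to\infty$, the Gramians $G^R_j$ in this basis converge to those above. The Gram matrix $H^R$ of the basis in $\mathcal H$ changes only by the addition of $R^2(p_i^{\rm A})^2$ to the $m$ corresponding diagonal entries.

Orthonormalize the basis, keeping the given targets. The objectives become
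$$-\log\det G^R(p)+\text{const}\qquad\text{and}\qquad\operatorname{tr}\big(H^RG^R(p)^{-1}\big).$$
After division by $R^2$, the second converges to $F_{\rm A}$ locally uniformly in the interior. Lemma 3.2 gives the result for large $R$. ∎
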